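\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,natbib}

\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}\newcommand{\B}{\mathbf B}\newcommand{\M}{\mathbf M}
\newcommand{\R}{\mathbf R}\newcommand{\Z}{\mathbf Z}\newcommand{\N}{\mathbf N}
\newcommand{\G}{\mathbf G}\newcommand{\W}{\mathbf W}\newcommand{\Id}{\mathbf I}
\newcommand{\Pj}{\mathbf P}
\newcommand{\Sig}{\boldsymbol\Sigma}\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Gam}{\boldsymbol\Gamma}\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\hC}{\widehat{\mathbf C}}\newcommand{\tC}{\widetilde{\mathbf C}}
\newcommand{\tS}{\widetilde S}
\newcommand{\rank}{\mathrm{rank}}\newcommand{\tr}{\mathrm{tr}}\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{condition}{Condition}
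\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\title{Minimal signal strength for the oracle properties of\\ adaptive group Lasso in sparse reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how weak the relevant predictors can be if the rank constrained adaptive group Lasso is to converge at the rate of an oracle that knows them. The critical row norm is found with its exact constant, as an explicit function of the design, for a class of designs that allows strong and irregular correlations. Above it, suitably chosen weights give the oracle rate. Below it, every estimator pays the full price of searching for the predictors. The critical value does not depend on the number of responses, but it can change by an arbitrarily large factor with the rank. For well conditioned designs we also find the order of the weakest signal at which the oracle rate can be combined with the exclusion of all irrelevant predictors. It too is free of the number of responses. For singular designs we show that a power of that number can be unavoidable.
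\end{abstract}

\noindent\textbf{Keywords:} correlated design; minimax; minimum signal strength; multivariate regression; oracle property; phase transition

\section{The Model}

Consider $n$ observations of $q$ responses and $p$ predictors, related by
\begin{equation}\label{eq:model}
\Y=\X\C^0+\E .
\end{equation}
Here $\X$ is a fixed $n\times p$ design and $\E$ is an $n\times q$ error matrix. The $p\times q$ matrix $\C^0$ has at most $s$ nonzero rows and rank at most $r$, where $1\le r\le\min(q,s)$. Write $\C_j$ for the $j$-th row of $\C$ and $\|\cdot\|$ for the Frobenius norm. The estimator $\hC$ of \citet{CH} solves
\begin{equation}\label{eq:agl}
\min_{\C:\,\rank(\C)\le r}\ \|\Y-\X\C\|^2+n\sum_{j=1}^p\lambda_j\|\C_j\| .
\end{equation}
Let $\sigma$ be the noise level and $d=r(q+s-r)$. The main theorem of \citet{HH} gives three oracle properties:
\begin{itemize}
\item[(P1)] $\|\X(\hC-\C^0)\|^2=O_p(\sigma^2d)$;
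\item[(P2)] with probability tending to one, $\hC_j=\mathbf 0$ for every $j$ with $\C^0_j=\mathbf 0$;
\item[(P3)] $n\|\hC-\C^0\|^2=O_p(\sigma^2d)$.
\end{itemize}
That theorem uses levels $\lambda_j$ that already separate the relevant predictors from the others. Their Theorem 2 obtains such levels from a group Lasso pilot. If $a$ is the smallest norm of a nonzero row, its assumptions force $na^2\gg n^{\epsilon}s^2q\log p$ for some $\epsilon>0$.

Some condition on $a$ is needed. Without one, the minimax rate is $\sigma^2\{d+s\log(ep/s)\}$, as shown by \citet{She}, who sharpened the bound of \citet{BSW}; see also \citet{MMS}. For a single response, \citet{Nd19} proved that the logarithmic term disappears at $na^2=2\sigma^2\log(p/s)$ when the design is orthogonal. This is also the threshold for almost full recovery \citep{BNST}. \citet{Nd20} extended the result to designs whose restricted isometry constant tends to zero. For a single response and a sparse Gram matrix, \citet{JZZ} found optimal rates in Hamming loss when the signals are placed at random. These results do not cover a growing number of responses or a rank constraint, and we know of no sharp threshold among them for arbitrary supports in a correlated design.

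The present paper strengthens the theorem of He and Huang in two respects.
(i) We find the exact threshold $a_*$ for (P1) and (P3), design by design, and construct weights with which \eqref{eq:agl} attains it. The quantity $na_*^2/\sigma^2$ is of order $\log(p/s)$ whatever $q$ is.
(ii) We show that for well conditioned designs the three properties hold together once $na^2/\sigma^2$ is of order $\log p$, and that this order is optimal. For singular designs we show that (P2) can bring back a polynomial dependence on $q$.

\section{Main Results}

All of $p,q,r,s,a$ may vary with $n$. Put $L=\log(p/s)$ and $\Sig=\X^\top\X/n$. We assume throughout that $L\to\infty$, since for bounded $L$ the rate of \citet{She} is already $\sigma^2d$. Let $S(\C)=\{j:\C_j\ne\mathbf 0\}$ and $\mu(\C)=\min_{j\in S(\C)}\|\C_j\|$, with $\mu(\mathbf 0)=\infty$. The parameter space is
\[
\Theta(a)=\{\C:\ |S(\C)|\le s,\ \rank(\C)\le r,\ \mu(\C)\ge a\}.
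\]
All probability statements about estimators, including (P1)--(P3), are meant uniformly over $\C^0\in\Theta(a)$. Note that $r\max(q,s)\le d\le r(q+s)$.

For a set $A$ of predictors, $\C_A$ is $\C$ with the rows outside $A$ set to zero, and $\Pj_A$ is the projection onto the span of the columns of $\X$ indexed by $A$. We use the norm
\[
\|\M\|_{(k)}=\max\{\langle\M,\B\rangle:\ \rank(\B)\le k,\ \|\B\|\le1\},
\]
which equals $\|\M\|$ when $\rank(\M)\le k$. The conditions are as follows.

\begin{condition}\label{c:eig}
For a constant $\kappa\in(0,1]$, every $v$ with at most $2s$ nonzero entries satisfies $\kappa\|v\|^2\le v^\top\Sig v\le\kappa^{-1}\|v\|^2$.
\end{condition}

\begin{condition}\label{c:spec}
There are a symmetric matrix $\Om$ and an integer $t\ge\max(L,\|\Om\|_{\op})$ such that $\log t=o(L)$ and $\delta:=\max_{|U|\le2s}\|(\Sig-\Om)_{UU}\|_{\op}\to0$.
\end{condition}

\begin{condition}\label{c:noise}
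$\mathbb E\exp\langle\E,\M\rangle\le\exp(\sigma^2\|\M\|^2/2)$ for every $n\times q$ matrix $\M$.
\end{condition}

\begin{condition}\label{c:lambda}
The tuning parameter $\lambda\ge0$ satisfies $\lambda=O(\sigma\sqrt{d/(ns)})$.
\end{condition}

He and Huang assume that $\|\Sig\|_{\op}$ is bounded, which gives Condition \ref{c:spec} with $\Om=\Sig$ and $t=\lceil L\rceil$. They also assume a restricted eigenvalue condition at the true support. Our results are uniform over supports, and their condition, required at every support, gives the lower bound in Condition \ref{c:eig}. Bounded $\|\Sig\|_{\op}$ forces $p=O(n)$ when the columns are normalized, whereas Condition \ref{c:spec} allows $p\gg n$. For example, let the rows of $\X$ be independent $N(0,\Om)$, with the eigenvalues of $\Om$ bounded away from $0$ and $\infty$, and let $sL=o(n)$. Then Conditions \ref{c:eig} and \ref{c:spec} hold with probability tending to one, by the standard bound $\delta=O_p(\sqrt{sL/n})$. The covariance need not be known, since one can take $t=\lceil e^{\sqrt L}\rceil$ and minimize $\delta$ subject to $\|\Om\|_{\op}\le t$. Conditions \ref{c:noise} and \ref{c:lambda} correspond to their error assumption and their upper bound on the penalty. By \emph{Gaussian errors} we mean independent $N(0,\sigma^2)$ entries.

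The threshold depends on how well each predictor can be masked by others. Define
\[
\omega_j=\min\{\tr(\B^\top\Sig\B):\ \B\in\Theta(1),\ \B_j\ne\mathbf 0\},
\]
label the predictors so that $\omega_1\le\dots\le\omega_p$, and set
\begin{equation}\label{eq:astar}
a_*^2=\frac{2\sigma^2}{n}\,\max_{s\le j\le p}\frac{\log(j/s)}{\omega_j}.
\end{equation}
By Condition \ref{c:eig} the minimum is attained and $\kappa\le\omega_j\le\kappa^{-1}$. Hence $2\kappa L\le na_*^2/\sigma^2\le2L/\kappa$. A rotation on the right moves any $\B$ into its first $r$ columns, so $a_*$ does not depend on $q$.

Given a pilot estimator $\tC$ and a fixed $\beta>0$, we use in \eqref{eq:agl} the adaptive levels
\begin{equation}\label{eq:weights}
\lambda_j=\lambda\{\mu(\tC)/\|\tC_j\|\}^{\beta}\quad\text{if }\tC_j\ne\mathbf 0,\qquad \lambda_j=\infty\quad\text{if }\tC_j=\mathbf 0,
\end{equation}
with $\infty\cdot0=0$. Our pilot maximizes $\mu$ among the matrices whose residuals pass a family of tests. It is built in three steps.

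\emph{Strong and weak correlations.} Call $j\ne k$ neighbours if $|\Om_{jk}|>t^{-6}$. The components of a set of predictors are those of the subgraph it induces. Let $\R$ be $\Om$ with the diagonal and the entries between neighbours set to zero. For $z=(z_1,\dots,z_t)\in(\mathbb Z^p)^t$, put
\[
T(z)=\{j:\ \max_i|(\R z_i)_j|\ge t^{-6}/2\}.
\]
Let $\mathcal T_0$ consist of the sets $T(z)$ with $\sum_i\|z_i\|_1\le st^{-3}$ and $|T(z)|\le st^{27}$. It contains the empty set. Let $\mathcal T$ consist of all unions of $2r$ members of $\mathcal T_0$, with repetitions allowed.

\emph{The cost of a set.} For $|S|\le s$ and $T\in\mathcal T$, let $\ell_{S,T}(j)=0$ if $j$ lies in $S\cup T$ or has a neighbour in $S$. Otherwise let $\ell_{S,T}(j)=\log_+(j/s)$. Define
\[
h_S(A)=\min_{T\in\mathcal T}\ \sum_{K\text{ component of }A}\ \min_{j\in K}\ell_{S,T}(j).
\]

\emph{The tests.} A \emph{pair for $S$} consists of disjoint sets $(A,B)$ with $A\ne\emptyset$, $B\subseteq S$ and $|A\cup B|\le2s$. With $k=|A|+|S\setminus B|$ and $\gamma=\log(rt^{30})$, put
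\[
H_S(A,B)=\min\{2k\log p,\ \ h_S(A)+2k\gamma+4rs/t\}.
\]
Call $\C\in\Theta(0)$ \emph{acceptable} if every pair for $S=S(\C)$ satisfies
\begin{equation}\label{eq:test}
\sigma^{-1}\|(\Pj_{A\cup B}-\Pj_B)(\Y-\X\C)\|_{(2r)}\le\sqrt{2H_S(A,B)}+7\sqrt{\min(2r,|A|)(q+|A|)} .
\end{equation}
The pilot $\tC$ is an acceptable matrix with the largest $\mu$, or $\mathbf 0$ if none is acceptable. The maximum exists: the pair $(S,\emptyset)$ shows that the acceptable matrices with a given support $S\neq\emptyset$ and with $\mu$ at least a given positive number form a compact set.

\begin{theorem}[Oracle Properties above the Threshold]\label{t:upper}
Under Conditions \ref{c:eig}--\ref{c:lambda}, let $\hC$ solve \eqref{eq:agl} with the levels \eqref{eq:weights}, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item For every $a\ge0$, $\ \|\X(\hC-\C^0)\|^2+n\|\hC-\C^0\|^2=O_p\{\sigma^2(d+sL)\}$.
\item If $a\ge(1+\epsilon)a_*$, then (P1) and (P3) hold, and $|S(\hC)\,\triangle\,S(\C^0)|=O_p\{\sigma^2d/(na^2)\}$.
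\item If $a\ge(1+\epsilon)a_*$, the errors are Gaussian, $q=o(s)$, $r=o(L)$ and $\lambda=o(\sigma\sqrt{d/(ns)})$, then
\[
\|\X(\hC-\C^0)\|^2=\sigma^2r\,|S(\C^0)|+o_p(\sigma^2d)\le\{1+o_p(1)\}\,\sigma^2d .
\]
\item If $\kappa na^2>620\,\sigma^2(q+\log p)$, then (P1), (P2) and (P3) all hold.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness of the Threshold]\label{t:lower}
Assume Conditions \ref{c:eig} and \ref{c:spec} and Gaussian errors. The infima below are over all estimators.
\begin{enumerate}
\item Fix $\epsilon\in(0,1)$ and let $a\le(1-\epsilon)a_*$. For some $c>0$ depending only on $\epsilon$ and $\kappa$,
\[
\inf_{\hC}\sup_{\C^0\in\Theta(a)}\mathbb P\Big(\min\Big\{\frac{\|\X(\hC-\C^0)\|^2}{\sigma^2L},\ \frac{n\|\hC-\C^0\|^2}{\sigma^2L},\ |S(\hC)\triangle S(\C^0)|\Big\}\ge cs\Big)\to1 .
\]
\item For all $a,x\ge0$, $\ \inf_{\hC}\sup_{\C^0\in\Theta(a)}\mathbb P(\|\X(\hC-\C^0)\|^2\ge\sigma^2x)\ge\mathbb P(\chi^2_{r\max(q,s)}\ge x)$.
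\end{enumerate}
\end{theorem}

\begin{remark}
The minimax rate of prediction over $\Theta(a)$ is therefore $\sigma^2(d+sL)$ for $a\le(1-\epsilon)a_*$ and $\sigma^2d$ for $a\ge(1+\epsilon)a_*$. The two rates differ in order when $d=o(sL)$. In that case $a_*$ is also the exact threshold for selecting variables with $o(s)$ mistakes. The constant $1$ in part 3 of Theorem \ref{t:upper} is optimal by part 2 of Theorem \ref{t:lower}. Part 1 of Theorem \ref{t:upper} is the known rate of \citet{She}, and is included to show that one estimator is optimal on both sides.
\end{remark}

\begin{remark}
The estimator does not use $a$ or $\epsilon$, and nothing is assumed about the singular values of $\C^0$. It does use $r$, $s$ and $\sigma$. As with the global minimizer of \eqref{eq:agl} studied by He and Huang, no claim of fast computation is made.
\end{remark}

\begin{remark}
If $\Sig_{jk}=\rho^{|j-k|}$ with $|\rho|<1$ fixed and $s\ge2$, then
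\[
na_*^2=\frac{2\sigma^2\log(p/s)}{\min(1,\,2-2|\rho|)} .
\]
Indeed, the least value of $\tr(\B^\top\Sig\B)$ is $1$ for one nonzero row and $2-2|\rho|$ for two adjacent ones. In all other cases, condition the Gaussian autoregression with covariance $\Sig$ on the coordinates strictly between the first and last nonzero rows. The two end coordinates become independent with variance $1-\rho^2$, so the value is at least $2(1-\rho^2)\ge2-2|\rho|$.
\end{remark}

\begin{remark}
The threshold cannot be read off from the single response problem, which has the same $a_*$ as $r=1$. Fix $3\le N\le s$. Let $\Sig$ be block diagonal with $N\times N$ blocks $N^{-3}\Id+\Id-\bPi$, where $\bPi$ projects onto the span of $(\cos\frac{2\pi j}N)_j$ and $(\sin\frac{2\pi j}N)_j$. For $r=2$, these two columns show that $\omega_j\le N^{-2}$. For $r=1$, let $b\in\mathbb R^N$ be nonzero, with all nonzero entries of modulus at least $1$, and let $v=\bPi b$. If $\|b-v\|\ge1/4$, the quadratic form is at least $1/16$. Otherwise no $|v_j|$ lies in $[1/4,3/4]$ and some $|v_j|$ exceeds $3/4$. As $\sum_jv_j=0$, two cyclically consecutive entries differ by at least $1/2$. The sinusoid $v$ then has amplitude at least $N/(4\pi)$, and the form is at least $N^{-3}\|v\|^2\ge1/(32\pi^2)$. So raising $r$ from $1$ to $2$ multiplies $a_*$ by at least $N/18$.
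\end{remark}

In Theorem \ref{t:upper}, property (P2) still requires a signal that grows with $q$. For exact selection some growth is unavoidable, because a single row with a random direction cannot be detected when $na^2=o(\sigma^2\sqrt q)$. But (P2) allows such rows to be dropped, and for nonsingular $\Sig$ a cleaning step removes $q$ altogether. The step uses two devices from \citet{MMS}, splitting the noise and projecting on an estimated row space.

Draw an independent standard Gaussian matrix $\G$ and put $\Y^\pm=\Y\pm\sigma\G$. Compute the estimator $\hC^+$ of Theorem \ref{t:upper} from $\Y^+$, with noise level $\sqrt2\sigma$. Let $\bPi$ project onto its row space, and let $\Z=(\X^\top\X)^{-1}\X^\top\Y^-$. The \emph{cleaned pilot} keeps the rows of $\Z\bPi$ whose norm exceeds
\[
\tau=\sigma\sqrt{2/(\kappa n)}\,(\sqrt r+2\sqrt{\log p})
\]
and sets the other rows to zero.

\begin{theorem}[All Three Oracle Properties]\label{t:three}
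Let the errors be Gaussian. In parts 1 and 2, let all eigenvalues of $\Sig$ lie in $[\kappa,\kappa^{-1}]$.
\begin{enumerate}
\item Suppose that $\kappa na^2\ge128\,\sigma^2\log p$ or that $s\log p=O(d)$. Under Condition \ref{c:lambda}, the solution of \eqref{eq:agl}, with levels \eqref{eq:weights} formed from the cleaned pilot, satisfies (P1)--(P3).
\item If $na^2\le\kappa\sigma^2(\log p)/400$ and $d=o(s\log p)$, then no estimator satisfies (P2) together with either (P1) or (P3).
\item There is a sequence of singular designs satisfying Condition \ref{c:eig} and $\|\Sig\|_{\op}\le2$, with $r=2$ and $\log p\asymp\log q\to\infty$, for which no estimator satisfies (P2) together with either (P1) or (P3) when $na^2=o(\sigma^2q^{1/8})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $r=2$ and $q=s=\sqrt p$. The assumptions of He and Huang require $na^2\gg p^{3/2}\log p$, and exact selection requires $na^2$ of order at least $p^{1/4}$. Part 1 gives all three of their conclusions at order $\log p$. Part 3 has no counterpart for a single response, by part 4 of Theorem \ref{t:upper}. We do not claim that the constants in parts 1 and 2, or the exponent $1/8$, are sharp.
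\end{remark}

\section{Preliminary Lemmas}

From here on we replace $\X$ by $\X/\sqrt n$ and $\Y$ by $\Y/\sigma$, and multiply $\C$, $a$, $a_*$, $\tau$ and the penalty levels by $\sqrt n/\sigma$. Then $\Sig=\X^\top\X$, and the factors $n$ and $\sigma$ disappear. We take $n$, and hence $t$, sufficiently large. Constants $c$ depend only on $\kappa$, and constants $c_\epsilon$ only on $\kappa$ and $\epsilon$.

Testing connected sets in a graph of strong correlations is an idea of \citet{JZZ}, and charging a support by its components appears in \citet{HZM}. Here the weak correlations cannot be discarded, since on an arbitrary support they can add up to a constant. Lemma \ref{l:cont} confines their effect to one of a few small sets. Its proof combines Maurey's sampling argument \citep{Pis} with the idea of containers \citep{BMS,ST}. We begin with a standard net bound, in which the leading constant matters.

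\begin{lemma}\label{l:noise}
Under Condition \ref{c:noise}, let $\Pj$ be a fixed projection of rank at most $m$, where $m\ge1$. For $H\ge0$,
\[
\mathbb P\big(\|\Pj\E\|_{(2r)}>\sqrt{2H}+7\sqrt{\min(2r,m)(q+m)}\big)\le e^{-H}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:noise}]
Put $k=\min(2r,m,q)$, $\nu=k(m+q+1)$, $x=\sqrt{H/\nu}$ and $\eta=1/\{3(1+x)\}$. By Lemma 3.1 of \citet{CP}, the $m\times q$ matrices of unit norm and rank at most $k$ contain an $\eta$-net of size at most $(9/\eta)^\nu$. Write $\Pj\E$ in an orthonormal basis of the range of $\Pj$. By a union bound, with probability at least $1-e^{-H}$ its inner product with every net point is at most
\[
\sqrt{2\nu}\,\{x^2+\log(27(1+x))\}^{1/2}\le\sqrt{2\nu}\,(x+2).
\]
A difference of two matrices of rank at most $k$ is a sum of two mutually orthogonal matrices of rank at most $k$. Hence $\|\Pj\E\|_{(2r)}=\|\Pj\E\|_{(k)}$ exceeds the maximum over the net by a factor of at most $(1-\sqrt2\eta)^{-1}\le1+(1+x)^{-1}$. It is thus at most $\sqrt{2\nu}(x+4)=\sqrt{2H}+4\sqrt{2\nu}$. Finally, $4\sqrt{2\nu}\le7\sqrt{k(m+q)}$.
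\end{proof}

\begin{lemma}\label{l:cont}
Under Condition \ref{c:spec}, each predictor has at most $t^{14}$ neighbours, and $|\mathcal T|\le e^{2rs/t}$. If $|U|\le2s$, $S(\Gam)\subseteq U$ and $\rank(\Gam)\le2r$, then some $T\in\mathcal T$ satisfies
\[
\|(\R\Gam)_{U\setminus T}\|\le4\|\Gam\|/t .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:cont}]
Each row of $\Om$ has squared norm at most $t^2$. This gives the bound on the number of neighbours. It also shows that in each row the entries at neighbours have absolute sum at most $t^8$. Hence $\|\R\|_{\op}\le2t+t^8\le t^9$.

For $0<x\le1/3$, the number of points of $\mathbb Z^{tp}$ with $\ell_1$ norm at most $M$ is bounded by $x^{-M}\{(1+x)/(1-x)\}^{tp}\le x^{-M}e^{3xtp}$. With $M=st^{-3}$ and $x=M/(tp)$ we get
\[
\log|\mathcal T_0|\le st^{-3}(L+4\log t+3)\le s/t,
\]
and so $|\mathcal T|\le e^{2rs/t}$.

Write $\Gam=\sum_lv_lu_l^\top$ with at most $2r$ orthonormal vectors $u_l$ and $v_l=\Gam u_l$. By taking unions and rescaling, it suffices to treat one vector $v$ supported in $U$ with $\|v\|^2=s$, and to find $T\in\mathcal T_0$ with $\|(\R v)_{U\setminus T}\|^2\le16s/t^2$. Note that $\|v\|_1\le\sqrt2s$. Let all coordinates of $z_1,\dots,z_t$ be independent, with $z_{ik}$ equal to $\mathrm{sign}(v_k)$ times a Poisson variable of mean $t^{-5}|v_k|$.

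Fix $j$ with $|(\R v)_j|>1/t$. The cumulants of $V=(\R z_i)_j$ are
\[
k_l=t^{-5}\sum_{k}|v_k|\{\mathrm{sign}(v_k)\R_{jk}\}^l .
\]
Since $|k_1|=t^{-5}|(\R v)_j|>t^{-6}\ge\max_k|\R_{jk}|$, we have $|k_3|\le|k_1|k_2$ and $k_4\le k_1^2k_2$. Therefore
\[
\mathbb EV^4=k_4+4k_3k_1+3k_2^2+6k_2k_1^2+k_1^4\le6(k_1^2+k_2)^2=6(\mathbb EV^2)^2 .
\]
The Paley--Zygmund inequality gives $\mathbb P(V^2\ge\mathbb EV^2/4)\ge3/32$. On that event $|V|\ge t^{-6}/2$. Thus $\mathbb P(j\notin T(z))\le(29/32)^t$. Using also $\mathbb E\|z_1\|^2\le3st^{-5}$, we obtain
\begin{gather*}
\mathbb E\|(\R v)_{U\setminus T(z)}\|^2\le2st^{-2}+(29/32)^tt^{18}s\le3st^{-2},\\
\mathbb E\sum_i\|z_i\|_1\le\sqrt2\,st^{-4},\qquad
\mathbb E|T(z)|\le t\cdot4t^{12}\,\mathbb E\|\R z_1\|^2\le12\,st^{26}.
\end{gather*}
By Markov's inequality, with probability at least $1/4$ all three quantities are at most four times these bounds. For such a $z$, the set $T(z)$ belongs to $\mathcal T_0$ and has the required property.
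\end{proof}

\begin{lemma}\label{l:truth}
Under Conditions \ref{c:spec} and \ref{c:noise}, $\C^0$ fails to be acceptable with probability at most $t^{-30}+e^{2/p}-1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:truth}]
Let $S=S(\C^0)$. By Lemma \ref{l:noise}, the failure probability is at most $\sum_{(A,B)}e^{-H_S(A,B)}$. The first expression in the definition of $H_S$ contributes at most $(1+p^{-2})^{2p}-1\le e^{2/p}-1$.

For the second, fix $T\in\mathcal T$. Give each connected set $K$ the weight $w_K=e^{-\gamma|K|}\max_{j\in K}e^{-\ell_{S,T}(j)}$. A walk around a spanning tree shows that at most $t^{28(i-1)}$ connected sets of size $i$ contain a given predictor. Also
\[
\sum_je^{-\ell_{S,T}(j)}\le s(1+L)+s(1+t^{14})+2rst^{27}\le3rst^{27}.
\]
Hence $\sum_Kw_K\le3rst^{27}\sum_{i\ge1}t^{28(i-1)}(rt^{30})^{-i}\le s/t$, and $\prod_K(1+w_K)\le e^{s/t}$. A set is determined by its components, so summing over $T$ gives
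\[
\sum_Ae^{-h_S(A)-\gamma|A|}\le|\mathcal T|\,e^{s/t}.
\]
Moreover $\sum_{B\subseteq S}e^{-\gamma|S\setminus B|}\le e^{s/t}$. The product of the last two bounds is at most $e^{4rs/t}$. One factor $e^{-k\gamma}\le t^{-30}$ is still unused, so the second expression contributes at most $t^{-30}$.
\end{proof}

The last lemma is deterministic. It is where the constant in \eqref{eq:astar} enters.

\begin{lemma}\label{l:sep}
Assume Conditions \ref{c:eig} and \ref{c:spec}. Let $\C,\tC\in\Theta(a)$ be acceptable, with supports $S$ and $\tS$, and put
\[
\Delta=\|(\Pj_{\tS}-\Pj_S)\Y\|_{(2r)}^2+\|\C_{S\setminus\tS}\|^2+\|\tC_{\tS\setminus S}\|^2 .
\]
\begin{enumerate}
\item[(a)] Always, $\Delta\le c(d+sL)$.
\item[(b)] If $a\ge(1+\epsilon)a_*$, then $\Delta\le c_\epsilon d$. If also $r=o(L)$, then $\Delta\le c_\epsilon r(q+s/t)$.
\item[(c)] If $\kappa a^2>620(q+\log p)$, then $S=\tS$.
\end{enumerate}
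\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:sep}]
Let $I=S\cap\tS$, $U=S\cup\tS$, $D=U\setminus I$ and $m=|D|$. We may assume $m\ge1$. Let $\Gam$ be the matrix supported in $U$ with
\[
\X\Gam=(\Id-\Pj_I)\X(\C-\tC).
\]
It is unique by Condition \ref{c:eig}, has rank at most $2r$, and agrees with $\C-\tC$ on $D$. Put
\[
g=\|\Gam\|,\qquad b=(2m+8m\gamma+8rs/t)^{1/2}+7\{2r(q+m)\}^{1/2}.
\]
Then
\begin{equation}\label{eq:gb}
g^2\ge ma^2,\qquad b^2\le c\{r(q+m+s/t)+m\log t\}.
\end{equation}
For nonempty $A\subseteq D$, $(A,I)$ is a pair for both $S$ and $\tS$, with $k\le2m$. The two projected residuals in \eqref{eq:test} differ by $\Pj_{A\cup I}\X\Gam$, which has rank at most $2r$. Hence
\begin{equation}\label{eq:two}
\|\Pj_{A\cup I}\X\Gam\|\le\sqrt{2(h_S(A)-m)_+}+\sqrt{2(h_{\tS}(A)-m)_+}+2b .
\end{equation}
Next,
\[
(\Pj_S-\Pj_I)\Y=(\Pj_S-\Pj_I)(\Y-\X\C)+(\Pj_S-\Pj_I)\X\C_{S\setminus I}.
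\]
Since $h_S(S\setminus I)=0$, this matrix has $\|\cdot\|_{(2r)}$ norm at most $b+g/\sqrt\kappa$. The same holds for $\tS$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le c(b^2+g^2).
\end{equation}

Taking $A=D$ in \eqref{eq:two} gives $\sqrt\kappa\,g\le2\sqrt{2mL}+2b$. With \eqref{eq:gb}, \eqref{eq:Delta} and $m\le2s$, this proves (a). For (c), apply \eqref{eq:test} to the pair $(D,I)$, using the bounds $H_S,H_{\tS}\le4m\log p$ and $\min(2r,m)(q+m)\le3mq$. This gives
\[
\kappa ma^2\le\|\X\Gam\|^2\le(2\sqrt{8m\log p}+14\sqrt{3mq})^2\le620\,m(q+\log p),
\]
which contradicts the hypothesis of (c).

For (b), we claim that
\begin{equation}\label{eq:claim}
g\le c_\epsilon b .
\end{equation}
Suppose this is known. Since $g^2\ge ma^2\ge2\kappa mL$, we have $m\log t=o(g^2)$. So \eqref{eq:gb} and \eqref{eq:claim} yield $b^2+g^2\le c_\epsilon r(q+m+s/t)$. If $r=o(L)$, the term $rm$ is absorbed in the same way. Then (b) follows from \eqref{eq:Delta}. To prove \eqref{eq:claim} we may assume $\theta:=b/g<1$.

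\emph{Step 1: splitting $D$.} Take $T$ from Lemma \ref{l:cont} for $U$ and $\Gam$. Call a component $K$ of $D$ \emph{isolated} if $|K|\le t$, $K$ does not meet $T$, $K$ has no neighbour in $I$, and $K$ lies entirely in $S$ or entirely in $\tS$. Let $A_1$ and $A_2$ be the unions of the isolated components lying in $S$ and in $\tS$ respectively. Let $A_0=D\setminus(A_1\cup A_2)$.

With this $T$, a component of $A_0$ with $|K|>t$ contributes at most $L\le|K|$ to either cost. Every other component of $A_0$ contributes zero to both. Thus $h_S(A_0)\le m$ and $h_{\tS}(A_0)\le m$, and \eqref{eq:two} gives
\begin{equation}\label{eq:A0}
\langle\X\Gam_{A_0},\X\Gam\rangle\le2bg/\sqrt\kappa=2\theta g^2/\sqrt\kappa .
\end{equation}

\emph{Step 2: the isolated components decouple.} For isolated $K$ put $e_K=\|\X\Gam_K\|^2$. For $i=1,2$ put $F_i=\sum_{K\subseteq A_i}e_K$, so that $F_i\le g^2/\kappa$. An isolated component has no neighbour in the rest of $U$. Hence
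\[
\langle\Gam_{A_i},\Om\Gam\rangle=\sum_{K\subseteq A_i}\langle\Gam_K,(\Om-\R)\Gam_K\rangle+\langle\Gam_{A_i},\R\Gam\rangle .
\]
The last term is at most $4g^2/t$ in modulus, because $A_i\subseteq U\setminus T$. Also $\|\R_{KK}\|_{\op}\le t^{-5}$. Replacing $\Om$ by $\Sig$ on both sides, we obtain
\begin{equation}\label{eq:dec}
|\langle\X\Gam_{A_i},\X\Gam\rangle-F_i|\le\zeta g^2,\qquad\zeta:=2\delta+5/t\to0 .
\end{equation}

\emph{Step 3: their signal exceeds their cost.} For isolated $K$, the matrix $\Gam_K$ equals $\C_K$ or $-\tC_K$. So $\Gam_K/a\in\Theta(1)$, with support $K$. By the definitions of $\omega_j$ and $a_*$,
\[
e_K\ge a^2\omega_j\ge2(1+\epsilon)^2\log_+(j/s)\qquad\text{for all }j\in K .
\]
If $A$ is a union of components of $A_i$, one of $h_S(A)$ and $h_{\tS}(A)$ is zero. So \eqref{eq:two} gives
\begin{equation}\label{eq:sub}
\langle\X\Gam_A,\X\Gam\rangle\le\|\X\Gam_A\|\Big\{\frac1{1+\epsilon}\Big(\sum_{K\subseteq A}e_K\Big)^{1/2}+2b\Big\}.
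\end{equation}
To control the cross terms in $\|\X\Gam_A\|^2$, form $A$ by keeping each component of $A_i$ independently with probability $\theta$. Then
\[
\mathbb E\|\X\Gam_A\|^2=\theta(1-\theta)F_i+\theta^2\|\X\Gam_{A_i}\|^2\le\theta F_i+\theta^2g^2/\kappa .
\]
Take expectations in \eqref{eq:sub}, apply the Cauchy--Schwarz and Minkowski inequalities, and divide by $\theta$. With \eqref{eq:dec} and $b=\theta g$, the result is
\[
F_i-\zeta g^2\le\big(\sqrt{F_i}+g\sqrt{\theta/\kappa}\big)\Big(\frac{\sqrt{F_i}}{1+\epsilon}+2g\sqrt\theta\Big)\le\frac{F_i}{1+\epsilon}+\frac{5\sqrt\theta}{\kappa}\,g^2 .
\]
Hence $F_i\le2\epsilon^{-1}(\zeta+5\sqrt\theta/\kappa)g^2$.

\emph{Step 4: conclusion.} Since $\langle\X\Gam_I,\X\Gam\rangle=0$, the bounds \eqref{eq:A0} and \eqref{eq:dec} now give
\[
\kappa g^2\le\|\X\Gam\|^2=\sum_{i=0}^2\langle\X\Gam_{A_i},\X\Gam\rangle\le\epsilon^{-1}(6\zeta+22\sqrt\theta/\kappa)\,g^2 .
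\]
Once $\zeta\le\epsilon\kappa/12$, this forces $\sqrt\theta\ge\epsilon\kappa^2/44$, which is \eqref{eq:claim}.
\end{proof}

\section{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $S=S(\C^0)$, $\tS=S(\tC)$ and $I=S\cap\tS$. Both $\hC$ and $\C^0_I$ are supported in $\tS$ and have rank at most $r$, and $\lambda_j\le\lambda$ on $\tS$. Comparing the objective \eqref{eq:agl} at these two matrices gives
\[
\|\X(\hC-\C^0_I)\|^2\le2\langle\Pj_{\tS}\Y-\X\C^0_I,\X(\hC-\C^0_I)\rangle+\lambda\sqrt s\,\|\hC-\C^0_I\| .
\]
Therefore
\begin{equation}\label{eq:basic}
\|\X(\hC-\C^0)\|\le2\|\Pj_{\tS}\Y-\X\C^0_I\|_{(2r)}+\lambda\sqrt{s/\kappa}+\|\C^0_{S\setminus\tS}\|/\sqrt\kappa .
\end{equation}
This holds for any pilot with $|\tS|\le s$, and so does $\kappa\|\hC-\C^0\|^2\le\|\X(\hC-\C^0)\|^2$.

By Lemma \ref{l:truth} we may assume that $\C^0$ is acceptable. Then $\tC$ is acceptable and $\mu(\tC)\ge\mu(\C^0)\ge a$, so Lemma \ref{l:sep} applies to $\C^0$ and $\tC$. We have
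\[
\Pj_{\tS}\Y-\X\C^0_I=\Pj_S\E+(\Pj_{\tS}-\Pj_S)\Y+\X\C^0_{S\setminus\tS},
\]
and $\|\Pj_S\E\|_{(2r)}=O_p(\sqrt d)$ by Lemma \ref{l:noise}. Thus \eqref{eq:basic} and Condition \ref{c:lambda} give
\[
\|\X(\hC-\C^0)\|^2\le O_p(d)+c\Delta .
\]
Part 1 and the rates in part 2 follow from (a) and (b) of Lemma \ref{l:sep}. The count of selection errors follows from
\[
|S(\hC)\setminus S|\le|\tS\setminus S|\le\Delta/a^2,\qquad|S\setminus S(\hC)|\le\|\hC-\C^0\|^2/a^2 .
\]
In part 4 we have $a\ge2a_*$, so (P1) and (P3) hold, and (c) gives $S(\hC)\subseteq\tS=S$.

For part 3, note that $d\sim rs$, and that $\Delta=o(d)$ by (b). Put $\W=\Pj_{\tS}\Y$, $\M=\X\C^0$ and
\[
\N=\W-\M=\Pj_S\E+(\Pj_{\tS}-\Pj_S)\Y .
\]
The usual bounds on the singular values of a Gaussian matrix give $\|\E^\top\Pj_S\E-|S|\Id\|_{\op}=O_p(\sqrt{sq}+q)=o_p(s)$. Hence, uniformly over $q\times q$ projections $\bPi$ of rank $r$,
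\begin{equation}\label{eq:iso}
\|\N\bPi\|^2=r|S|+o_p(d).
\end{equation}
If $\mathbf Q$ projects onto the column space of $\M$, then $\|\mathbf Q\N\|\le O_p(\sqrt{rq})+\sqrt\Delta=o_p(\sqrt d)$.

Choose projections $\bPi_0$ and $\bPi_1$ of rank $r$ with $\C^0\bPi_0=\C^0$ and $\hC\bPi_1=\hC$. Let $\C'$ be supported in $\tS$ with $\X\C'=\W\bPi_0=\M+\N\bPi_0$. It has rank at most $r$, and $\|\C'-\hC\|=O_p(\sqrt d)$ by part 2 and \eqref{eq:iso}. So the penalties at $\C'$ and $\hC$ differ by $o_p(d)$. Comparing objectives,
\[
\|\W\bPi_1-\X\hC\|^2+\|\W(\Id-\bPi_1)\|^2\le\|\N(\Id-\bPi_0)\|^2+o_p(d).
\]
Expand $\W=\M+\N$ in the second term and use \eqref{eq:iso} to get
\[
\|\W\bPi_1-\X\hC\|^2+\|\M(\Id-\bPi_1)\|^2\le2\|\M(\Id-\bPi_1)\|\,\|\mathbf Q\N\|+o_p(d).
\]
Both terms on the left are therefore $o_p(d)$. Since
\[
\X\hC-\M=\N\bPi_1-\M(\Id-\bPi_1)-(\W\bPi_1-\X\hC),
\]
part 3 follows from \eqref{eq:iso}.
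\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
The spaces $\Theta(a)$ decrease in $a$, so in part 1 we take $a=(1-\epsilon)a_*$. Let $k$ attain the maximum in \eqref{eq:astar}. Then $\log(k/s)=a_*^2\omega_k/2\ge\kappa^2L$.

For $j\le k$, take a matrix $\B$ attaining $\omega_j$. It has $\|\B\|^2\le\kappa^{-2}$, and so at most $k_0=\min(s,\lfloor\kappa^{-2}\rfloor)$ nonzero rows. Let $K$ be the component of $S(\B)$ containing $j$, and put $\B^j=\B_K$. As $|\langle\B_K,\Sig(\B-\B_K)\rangle|\le(\delta+k_0t^{-6})\kappa^{-2}$, we have
\[
\|\X\B^j\|^2\le\{1+o(1)\}\,\omega_k\qquad\text{uniformly in }j\le k .
\]
After a rotation on the right, each $\B^j$ vanishes outside the first $r$ columns. Its support lies within graph distance $k_0$ of $j$, so it meets at most $(1+t^{14})^{2k_0}\le t^{30k_0}$ of these $k$ supports. A greedy choice gives at least $kt^{-30k_0}$ matrices with disjoint supports. Arrange some of them in $u=\lfloor s/k_0\rfloor\ge\kappa^2s/2$ groups of size $N=\lfloor kt^{-30k_0}/s\rfloor$. By Condition \ref{c:spec}, $\log N\sim\log(k/s)$.

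For $J\in\{1,\dots,N\}^u$, take the $J_i$-th matrix from the $i$-th group, and let $\C^J$ be $a$ times a signed sum of these $u$ matrices. Then $\C^J\in\Theta(a)$. Averaging over the signs removes the cross terms, so the signs can be fixed to satisfy
\[
v_J:=\|\X\C^J\|^2\le\{1+o(1)\}\,ua^2\omega_k\le2(1-\epsilon)u\log N .
\]
Let $\mathbb P_J$ and $\mathbb P_0$ be the laws of $\Y$ under $\C^J$ and $\mathbf 0$. Under $\mathbb P_J$, the variable $\log(d\mathbb P_J/d\mathbb P_0)$ is normal with mean $v_J/2$ and variance $v_J$. By Chebyshev's inequality it exceeds $y=(1-\epsilon/2)u\log N$ with probability at most $8/(\epsilon^2u\log N)$. Let $d_H$ be the Hamming distance. A ball of radius $\epsilon u/4$ has at most $2^uN^{\epsilon u/4}$ points. So for any estimator $\widehat J$,
\begin{align*}
N^{-u}\sum_J\mathbb P_J\{d_H(\widehat J,J)\le\epsilon u/4\}
&\le e^yN^{-u}\sum_J\mathbb P_0\{d_H(\widehat J,J)\le\epsilon u/4\}+o(1)\\
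&\le(2N^{-\epsilon/4})^u+o(1)\to0 .
\end{align*}
If $d_H(J,J')=h$, then
\[
|S(\C^J)\triangle S(\C^{J'})|\ge2h,\qquad\|\C^J-\C^{J'}\|^2\ge2a^2h,\qquad\|\X(\C^J-\C^{J'})\|^2\ge2\kappa a^2h .
\]
For each of the three corresponding distances, let $\widehat J$ index a point of the family nearest to $\hC$. The distance from $\hC$ to $\C^J$ is at least half the distance from $\C^{\widehat J}$ to $\C^J$. Part 1 follows, because $a^2\ge2(1-\epsilon)^2\kappa L$.

For part 2, consider the matrices supported on a fixed $s\times r$ block, or those supported on $r$ fixed rows. One of these linear spaces has dimension $\nu=r\max(q,s)$, and its intersection with $\Theta(a)$ contains balls of any radius. The problem thus contains that of estimating the mean of $N(\vartheta,\Id_\nu)$ over a ball of any radius $\rho$. Put the uniform prior on this ball. A standard Gaussian measure gives mass at most $\mathbb P(\chi^2_\nu<x)$ to any ball of radius $\sqrt x$. Integrating over observations within $\rho+\sqrt\rho$ of the centre, we find that the squared error is below $x$ with probability at most
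\[
(1+\rho^{-1/2})^\nu\,\mathbb P(\chi^2_\nu<x)+\mathbb P(\chi^2_\nu>\rho).
\]
Let $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:three}]
\emph{Part 1.} Condition \ref{c:spec} holds with $\Om=\Sig$. The matrices $\Y^+$ and $\Y^-$ are independent, with noise variance $2$. The squared threshold for $\Y^+$ is at most $4L/\kappa$. Under either hypothesis, Theorem \ref{t:upper} therefore gives
\[
\|\C^0(\Id-\bPi)\|^2\le\|\C^0-\hC^+\|^2=O_p(d).
\]
Each row of $\Z-\C^0$ is an isotropic Gaussian vector with variance at most $2/\kappa$ per coordinate, independent of $\bPi$. Since $\mathbb P(\chi_r>\sqrt r+2\sqrt{\log p})\le p^{-2}$, all rows of $(\Z-\C^0)\bPi$ have norm at most $\tau$ with probability at least $1-1/p$. On this event the support $\tS$ of the cleaned pilot is contained in $S=S(\C^0)$, which gives (P2). Moreover, each $j\in S\setminus\tS$ satisfies
\[
\|\C^0_j\|^2\le4\tau^2+\|\C^0_j(\Id-\bPi)\|^2\le\frac{16r+64\log p}{\kappa}+\|\C^0_j(\Id-\bPi)\|^2 .
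\]
If $\kappa a^2\ge128\log p$, the term $64(\log p)/\kappa$ is at most half of the left side. If $s\log p=O(d)$, its sum over $j$ is $O(d)$. In both cases $\|\C^0_{S\setminus\tS}\|^2=O_p(d)$. Finally
\[
\Pj_{\tS}\Y-\X\C^0_{\tS}=\Pj_{\tS}(\Pj_S\E+\X\C^0_{S\setminus\tS}),
\]
so Lemma \ref{l:noise} and \eqref{eq:basic} give (P1) and (P3).

\emph{Part 2.} Suppose that we observe $\Z=\kappa^{-1/2}\C^0+\G$, with $\G$ a standard Gaussian $p\times q$ matrix. Adding independent noise with column covariance $\Id-\kappa\X\X^\top$ to $\sqrt\kappa\,\X\Z$ produces a copy of $\Y$. It is therefore enough to treat randomized estimators based on $\Z$.

Form $s$ groups of $N=\lfloor p/s\rfloor$ predictors. Independently in each group, choose one predictor uniformly and give it the row $(b,0,\dots,0)$, where $b^2=\kappa(\log p)/400\ge a^2$. The groups are independent under the posterior. Within a group, the posterior weight of $j$ is proportional to $\exp(\Z_{j1}\sqrt{\log p}/20)$. With probability at least $1-2/p$, all $|\Z_{j1}|$ are at most $3\sqrt{\log p}$. Each predictor is then relevant with posterior probability at most $\{1+(N-1)p^{-3/10}\}^{-1}$. So any set of at least $s/2$ predictors is contained in $S(\C^0)$ with posterior probability at most
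\[
\{1+(N-1)p^{-3/10}\}^{-\lceil s/2\rceil}\le\{1+s(N-1)p^{-3/10}/2\}^{-1}\to0 .
\]
An estimator with (P2) thus misses at least $s/2$ relevant predictors with probability tending to one. Both of its squared errors are then at least $\kappa sb^2/2$, which is of larger order than $d$.

\emph{Part 3.} As in the lower bounds of \citet{CG}, we imitate one coefficient by a random sparse set of others. A second, undetectable factor then lifts the imitating rows to norm $a$.

Let $s=2u\to\infty$, $k=16u$, $r=2$ and $q=\lceil s^{4/3}\rceil+1$. Let $\X$ be block diagonal with $u$ blocks $(k^{-1/2}\mathbf 1_k,\ \Id_k)$, and call the first predictor of each block its head. Then $p=u(k+1)$ and $\|\Sig\|_{\op}=2$. Any $2s$ columns have Gram eigenvalues within $\sqrt{2s/k}=1/2$ of $1$, so Condition \ref{c:eig} holds with $\kappa=1/2$. Put $b^2=s^{2/5}$, which exceeds $a^2=o(s^{1/6})$. Let $\C^1\in\Theta(a)$ have the row $(b,0,\dots,0)$ at every head and zero rows elsewhere.

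Fix a block and modify $\C^1$ at random as follows. Set the head row to zero. Choose a uniform subset $J$ of size $u$ among the other $k$ predictors of the block. Give $j\in J$ the row $(b\sqrt k/u,\ a\xi_jw^\top)$, where the $\xi_j$ are independent random signs and $w$ is uniform on $\{\pm(q-1)^{-1/2}\}^{q-1}$. The new matrix has rank at most $2$ and $s-1$ nonzero rows, and it lies in $\Theta(a)$. Let $\M$ be the resulting change in the mean of $\Y$, and let primes denote an independent copy. Then
\[
\langle\M,\M'\rangle=\frac{16b^2}{u}\Big(|J\cap J'|-\frac u{16}\Big)+a^2\langle w,w'\rangle\sum_{j\in J\cap J'}\xi_j\xi_j' .
\]
Given $J$ and $J'$, average the exponential of the second term over $w,w'$ and then over the signs. The result is at most $\{1-a^4u/(q-1)\}^{-1/2}$. The inequality of \citet{Hoe} for sampling without replacement gives $\mathbb E\exp\{x(|J\cap J'|-u/16)\}\le\exp(x^2u/8)$. So the $\chi^2$ divergence of the mixture from the law of $\Y$ under $\C^1$ is
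\[
\mathbb Ee^{\langle\M,\M'\rangle}-1\le e^{32b^4/u}\{1-a^4u/(q-1)\}^{-1/2}-1\to0 .
\]
Under the mixture the head is irrelevant. An estimator with (P2) therefore selects this head with probability $o(1)$ under $\C^1$ as well, uniformly over the blocks. Under $\C^1$, with probability tending to one, it selects only heads and misses at least half of them. Both squared errors are then at least $ub^2/2=s^{7/5}/4$, whereas $d=O(s^{4/3})$.
\end{proof}

\end{document}
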